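\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\allowdisplaybreaks

\title{Sharp Regret Bounds for Freezing Slow States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted Markov decision processes in which one part of the state moves much more slowly than the rest. Frozen-state value iteration (FSVI), due to Wang and Jiang, plans over blocks of $T$ periods as if the slow part were constant. For fixed $T$, their regret bound is quadratic in the effective horizon $h=1/(1-\gamma)$. We determine the worst-case regret of FSVI up to absolute constants. Given the Lipschitz constant of the optimal value function, we do so for every $T$. Given also the Lipschitz constants of the rewards and transitions, in a natural range, we do so for every $T\le h$. For fixed $T$ the regret is linear in $h$. For long blocks it can exceed the earlier bound, to which we give an explicit counterexample. We then show that one extra minimization in each frozen backup yields, at the same order of cost, regret at most $1-\gamma^T$ times the earlier bound. A second variant has regret tending to zero, and its frozen phase attains the exact minimax regret among deterministic methods that do not know the slow dynamics.
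\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) with frequent decisions have discount factors near one, so value iteration needs many sweeps to solve them. Often some state variables, such as a demand level, barely change between decisions. Holding them fixed while planning makes each sweep cheaper. The question is how much is lost when the resulting policy is run in the real system.

\citet{wj} formalize this situation as a \emph{fast-slow MDP} and propose \emph{frozen-state value iteration} (FSVI). Its lower level solves a $(T-1)$-period problem with the slow state frozen. Its upper level chooses one action per block of $T$ periods, with discount factor $\gamma^T$. Their main theorem bounds the regret by an expression that carries a factor $(1-\gamma^T)^{-2}$ and can grow exponentially in $T$. No lower bound is given.

We show that the regret has two sources. First, the frozen planner undervalues investments, because it sees neither the movement of the slow state nor anything beyond the end of the block. Second, it may pay to adapt the fast state to the current slow state, expecting to benefit for the rest of the block. The slow state then moves, and it pays again. We call this \emph{repeated adaptation}. The earlier analysis overestimates the first effect for short blocks and omits the second.

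\subsection{Main Contributions}

Let $h=1/(1-\gamma)$. Let $d$ and $\delta$ bound the steps of the fast and slow states, and let $L_r,L_f,L_U$ be Lipschitz constants of the reward, the transition function and the optimal value function.
\begin{enumerate}
\item We prove a regret bound for FSVI under the original assumptions (Theorem~\ref{thm:general}). It is linear in $h$ for fixed $T$ and never exponential in $T$.
\item We prove matching lower bounds. Theorem~\ref{thm:LU} gives the worst-case regret in terms of $L_U$ for every $T$. Theorem~\ref{thm:sharp}, our main result, gives its joint dependence on $\gamma,T,d,\delta,L_r,L_f,L_U$ whenever $T\le h$, $L_f\ge1$ and $L_U\le L_rh$. The lower bounds hold for every upper-level policy and every way of breaking ties.
\item We show that Theorem~6.1 of \citet{wj} does not hold as stated. The regret can exceed that bound by a factor of order $\sqrt h$, even with an exogenous slow state (Proposition~\ref{prop:counter}).
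\item We remove repeated adaptation by freezing pessimistically. The modified algorithm has the same order of cost as FSVI, and its regret is at most $1-\gamma^T$ times the bound stated for FSVI, for all parameter values. A two-phase variant has no error floor (Theorem~\ref{thm:pess}). Its frozen phase alone reaches regret $2\gamma L_U\delta h$, which is optimal, constant included, for deterministic methods that do not know the slow dynamics (Proposition~\ref{prop:minimax}).
\end{enumerate}

\section{Related Work}

The model and FSVI are due to \citet{wj}, whose analysis is the only one of FSVI that we know. Our statements about that paper refer to the arXiv version titled \emph{Faster Reinforcement Learning by Freezing Slow States}; we have not examined the text of the journal version. MDPs with an exact hierarchy of timescales were studied earlier by \citet{chang}.

Freezing is a form of model approximation, a subject going back at least to \citet{whitt}; see \citet{zhou} for recent Wasserstein bounds. Theorem~2 of \citet{bozkurt} bounds the loss of a policy that is optimal in an approximate model. For a permanently frozen model it gives $2\gamma L_U\delta h^2$, and a second bound in terms of the regularity of the frozen value function. Our upper bounds start from the same type of Bellman residual comparison. The additional work is to find that regularity at the right scale, and to construct fast-slow MDPs that attain the resulting bound.

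The loss of an extra factor $h$ by greedy policies is classical \citep{singh}. \citet{scherrer} show that it is attained by approximate value iteration and that periodic policies can avoid it. Their bounds assume a uniform bound on the error of each backup. Under freezing, that error depends on the regularity of the iterates, which can be much worse than that of the optimal value function. Our lower bounds prescribe the optimal value function through potential-based rewards \citep{ng}.

Our pessimistic backup is a robust Bellman backup \citep{iyengar,nilim}. The idea that robustness can save a factor $h$ in an approximate model is due to \citet{petrik}, in the setting of state aggregation. We adapt it to freezing. We also use the monotonicity argument of \citet{sidford} to pass from values to policies.

Finally, \citet{rakhsha} accelerate value iteration with a model that is accurate in total variation, which a frozen model need not be. Randomized solvers such as that of \citet{jin} use the full transition law. We make no running-time comparison with them.

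\section{Fast-Slow MDPs}\label{sec:model}

This section recalls the model, the algorithm and the existing bound. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Description\\ \midrule
$d$, $\delta=\alpha d$ & Step bounds for the fast and slow states\\
$h$, $h_n$ & $1/(1-\gamma)$ and $(1-\gamma^n)/(1-\gamma)$\\
$H$, $\tilde H$, $\hat H$ & True, frozen and pessimistic Bellman operators\\
$U^*$, $\Delta$ & Optimal value function and action gap\\
$W_n$ & Frozen value with $n$ periods to go\\
$G$, $K$ & True reward and transition operator of a lower-level policy\\
$\varepsilon_k$ & Iteration error $\gamma^{(k+1)T}r_{\max}h$\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Base Model}

The state space $\mathcal S=\mathcal X\times\mathcal Y$ and the action space $\mathcal A$ are finite subsets of Euclidean spaces. In a state $s=(x,y)$, the slow part is $x$ and the fast part is $y$. The state evolves by $s_{t+1}=f(s_t,a_t,w_{t+1})$, where $f=(f_{\mathcal X},f_{\mathcal Y})$ and the $w_t$ are i.i.d. Rewards $r(s,a)$ lie in $[0,r_{\max}]$ and are discounted by $\gamma\in(0,1)$. The optimal value function $U^*$ is the fixed point of
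\[
(HV)(s)=\max_a\bigl\{r(s,a)+\gamma\,\E V(f(s,a,w))\bigr\}.
\]
A subscript, as in $H_\nu$, means that the action $\nu(s)$ replaces the maximum. The \emph{gap} of an action is
\[
\Delta(s,a)=U^*(s)-r(s,a)-\gamma\,\E U^*(f(s,a,w))\ge0 .
\]
The \emph{regret} $\Reg$ of a policy is the maximum over initial states of $U^*$ minus the value of the policy. By telescoping, it equals $\max_{s_0}\E\sum_t\gamma^t\Delta(s_t,a_t)$.

A fast-slow MDP satisfies the following two assumptions of \citet{wj}, who write $d_{\mathcal Y}$ for $d$.

\begin{assumption}[Step Sizes]
There are $d>0$ and $\alpha\in[0,1]$ such that $\|f_{\mathcal Y}(x,y,a,w)-y\|\le d$ and $\|f_{\mathcal X}(x,y,a,w)-x\|\le\delta:=\alpha d$ for all $x,y,a,w$.
\end{assumption}

\begin{assumption}[Regularity]
As functions of $(s,a)$, the reward $r$ is $L_r$-Lipschitz and each $f(\cdot,\cdot,w)$ is $L_f$-Lipschitz. The function $U^*$ is $L_U$-Lipschitz.
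\end{assumption}

The operator $H$ maps $L$-Lipschitz functions to $(L_r+\gamma L_fL)$-Lipschitz functions. Hence one may take $L_U\le L_rh$ whenever $L_f\le1$.

\subsection{Frozen-State Value Iteration}

Fix $T\ge2$. A $T$-periodic policy $(\mu,\bpi)$ applies the decision rules $\mu,\pi_1,\dots,\pi_{T-1}$ cyclically, each to the current state. For $\bpi$ run under the true dynamics, define
\[
G(s)=\E\Bigl[\sum_{t=1}^{T-1}\gamma^{t-1}r(s_t,\pi_t(s_t))\Bigm|s_1=s\Bigr],\qquad (KV)(s)=\E[V(s_T)\mid s_1=s].
\]
The frozen dynamics send $(x,y)$ to $(x,f_{\mathcal Y}(x,y,a,w))$. Let $\tilde H$ be their Bellman operator.

The lower level of FSVI computes $W_n=\tilde H^n0$ for $n<T$. It returns $\tilde\bpi$, where $\tilde\pi_t$ attains the maximum in $\tilde HW_{T-t-1}$. The upper level takes a policy $\bpi$ and an estimate $W$ of $G$, and forms the operator
\begin{equation}\label{eq:F}
FV=H\bigl(W+\gamma^{T-1}KV\bigr).
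\end{equation}
It computes $V^k=F^k0$ and returns a rule $\mu^k$ attaining the maximum in $FV^k$. FSVI uses $\bpi=\tilde\bpi$ and $W=W_{T-1}$. We start the upper level at zero throughout; our lower bounds hold for any initialization.

\subsection{The Existing Regret Bound}

Put $\varepsilon_k=\gamma^{(k+1)T}r_{\max}h$. With its terms collected, Theorem~6.1 of \citet{wj} asserts that $\Reg(\mu^k,\tilde\bpi)\le\mathcal B$, where
\begin{align*}
\mathcal B&=\frac{2\epsilon_r+4\gamma^T(T-1)L_U(d+\delta)}{(1-\gamma^T)^2}+\frac{2\varepsilon_k}{1-\gamma^T},\\
\epsilon_r&=\delta L_r\sum_{i=1}^{T-2}\gamma^i\sum_{j=0}^{i-1}L_f^j+\gamma^{T-1}L_U\Bigl[\delta\sum_{j=0}^{T-2}L_f^j+\gamma(\delta+2d)(T-1)\Bigr].
\end{align*}

\begin{proposition}[Counterexample]\label{prop:counter}
Let $h\ge2$ be an integer. There is a fast-slow MDP with i.i.d.\ slow states, $\delta=L_r=L_f=1$ and $L_U=h$, such that, uniformly in $k$,
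\[
\liminf_{T\to\infty}\Reg(\mu^k,\tilde\bpi)\ge\frac{h^{3/2}(h-13)}{12},\qquad \lim_{T\to\infty}\mathcal B=2h(h-1).
\]
In particular, $\Reg(\mu^k,\tilde\bpi)>\mathcal B$ for $\gamma=0.999$, all large $T$ and all $k$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

The difficulty lies in the proof of their Lemma~6.1. It evaluates $\mu$ in an auxiliary MDP whose lower level follows an optimal policy $\bpi^*$ of the true model. It therefore controls the regret of $(\mu,\bpi^*)$, whereas FSVI runs $(\mu,\tilde\bpi)$. We use $\mathcal B$ below only as a benchmark.

\section{Pessimistic Freezing}\label{sec:pess}

Repeated adaptation occurs when the planner counts on value that one step of the slow state would destroy. To prevent it, define
\[
(MV)(x,y)=\min_{x'\in\mathcal X:\ \|x'-x\|\le\delta}V(x',y),\qquad \hat HV=\tilde H(MV).
\]
The only information about the slow dynamics that $\hat H$ uses is $\delta$.

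\subsection{Two Algorithms}

\paragraph{Pessimistic FSVI (P-FSVI).} Compute $\hat W_n=\hat H^n0$ for $n<T$, and let $\hat\pi_t$ attain the maximum in $\hat H\hat W_{T-t-1}$. Run $k$ iterations of the upper level \eqref{eq:F} with $\bpi=\hat\bpi$ and $W=\hat W_{T-1}$. Return the resulting policy $(\hat\mu^k,\hat\bpi)$.

\paragraph{The two-phase variant.} Starting from zero, apply $\hat H$ a total of $n\ge1$ times and then $H$ a total of $m\ge0$ times. Return the stationary policy $\nu_{n,m}$ that attains the maximum in the last sweep.

\subsection{Computational Cost}

We count operations for dense transition tables, as \citet{wj} do. A sweep of $H$ costs $O(|\mathcal S|^2|\mathcal A|)$, a sweep of $\tilde H$ costs $O(|\mathcal X||\mathcal Y|^2|\mathcal A|)$, and applying $M$ costs $O(|\mathcal X|^2|\mathcal Y|)$. P-FSVI thus adds $O(T|\mathcal X|^2|\mathcal Y|)$ operations to FSVI. This is within the $O(T|\mathcal S|^2)$ already needed to read the transition matrices that make up $K$.

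With $n=(k+1)(T-1)$ and $m=k+1$, the two-phase variant costs
\[
O\Bigl((k+1)|\mathcal S|^2|\mathcal A|\Bigl(1+\frac{T}{|\mathcal X|}+\frac{T}{|\mathcal Y||\mathcal A|}\Bigr)\Bigr).
\]
When $T\le\min\{|\mathcal X|,|\mathcal Y||\mathcal A|\}$, this is the order of cost of the upper level of FSVI alone.

\section{Theoretical Analysis}\label{sec:theory}

We first estimate the frozen values, then give a lemma that converts lower-level errors into regret. We apply it to FSVI in Section~\ref{sec:fsvi} and to pessimistic freezing in Section~\ref{sec:pessregret}.

\subsection{Lower-Level Approximation Error}

Define
\begin{gather*}
E_n=L_U(\gamma\delta h_n+\gamma^nnd),\qquad \rho_i=\delta\Bigl(\sum_{j=0}^iL_f^{2j}\Bigr)^{1/2},\\
\omega_n=\min_{0\le j\le n}\Bigl\{L_r\sum_{i=0}^{j-1}\gamma^i\rho_i+\gamma^j\bigl[(1-\gamma^{n-j})L_U\rho_j+2E_{n-j}\bigr]\Bigr\}.
\end{gather*}

\begin{proposition}\label{prop:lower}
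In every fast-slow MDP:
\begin{enumerate}
\item[(i)] $\|W_n-(1-\gamma^n)U^*\|_\infty\le E_n$;
\item[(ii)] $\|W_{T-1}+\gamma^{T-1}KU^*-U^*\|_\infty\le2E_{T-1}$ for every $\bpi$;
\item[(iii)] $|W_n(x,y)-W_n(\tilde x,y)|\le\omega_n$ whenever $\|x-\tilde x\|\le\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (iii) follows two frozen trajectories for $j$ steps and then compares both with $U^*$. The freedom to stop early removes the exponential growth in $T$.

\subsection{A General Lemma}

\begin{lemma}\label{lem:main}
Run the upper level \eqref{eq:F} with any $\bpi$ and any $W$ satisfying $0\le W\le r_{\max}h_{T-1}$. Suppose that, for constants $\Gamma_1,\Gamma_2\ge0$,
\[
U^*\le W+\gamma^{T-1}KU^*+\Gamma_1\qquad\text{and}\qquad W\le G+\Gamma_2 .
\]
Then $\Reg(\mu^k,\bpi)\le\gamma(\Gamma_1+\Gamma_2)/(1-\gamma^T)+\varepsilon_k$.
\end{lemma}
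\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Here $\Gamma_1$ bounds the loss per block if the lower level earned what it predicts, and $\Gamma_2$ bounds the amount by which it falls short of that prediction.

\subsection{Regret of FSVI}\label{sec:fsvi}

\begin{theorem}\label{thm:general}
In every fast-slow MDP, for all $T\ge2$ and $k\ge0$,
\[
\Reg(\mu^k,\tilde\bpi)\le\frac{1}{1-\gamma^T}\Bigl(2\gamma E_{T-1}+\sum_{t=2}^{T-1}\gamma^t\omega_{T-t}\Bigr)+\varepsilon_k .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

The next two theorems identify the worst case. In each lower bound the MDP does not depend on $k$, so the two sides match as $k\to\infty$. We begin with the case in which only $L_U$ is prescribed.

\begin{theorem}\label{thm:LU}
Let $\gamma\ge1/2$, $T\ge2$, $d,L_U>0$ and $\alpha\in(0,1]$. Define
\[
\Phi=\frac{L_U}{1-\gamma^T}\sum_{t=1}^{T-1}t\,(\gamma^{t+1}\delta+\gamma^Td).
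\]
Every fast-slow MDP with these parameters satisfies $\Reg(\mu^k,\tilde\bpi)\le3\Phi+\varepsilon_k$. There is one in which $\Reg(\mu,\tilde\bpi)\ge\Phi/25$ for every $\mu$ and every choice of $\tilde\bpi$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:general} and~\ref{app:LU}.\end{proof}

For $L_f\ge1$, the joint effect of all three Lipschitz constants is described by the sequence
\begin{equation}\label{eq:theta}
\theta_0=\min\Bigl\{d,\ \delta\Bigl(\sum_{j=0}^{T-1}L_f^{-2j}\Bigr)^{1/2}\Bigr\},\qquad\theta_{i+1}=\min\{L_f\theta_i,\ \theta_i+d\}.
\end{equation}

\begin{theorem}[Sharp Regret of FSVI]\label{thm:sharp}
Let $2\le T\le h$, $L_f\ge1$, $d,L_r,L_U>0$ and $\alpha\in[0,1]$. Define
\[
\Psi=h\Bigl[L_Ud+\sum_{i=0}^{T-1}\Bigl(1-\frac iT\Bigr)\min\{L_r\theta_i,\,L_Ud\}\Bigr].
\]
\begin{enumerate}
\item[(i)] Every fast-slow MDP with these parameters satisfies $\Reg(\mu^k,\tilde\bpi)\le18\Psi+\varepsilon_k$.
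\item[(ii)] If $L_U\le L_rh$, there is one in which $\Reg(\mu,\tilde\bpi)\ge10^{-6}\Psi$ for every $\mu$ and every choice of $\tilde\bpi$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:sharpup} and~\ref{app:sharplow}.\end{proof}

The first term of $\Psi$ is the price of undervalued investment, and the sum is the price of repeated adaptation. We have not optimized the absolute constants.

\subsection{Regret of Pessimistic Freezing}\label{sec:pessregret}

\begin{theorem}\label{thm:pess}
In every fast-slow MDP:
\begin{enumerate}
\item[(i)] P-FSVI satisfies
\[
\Reg(\hat\mu^k,\hat\bpi)\le2\gamma^2L_U\delta h+\frac{2\gamma^T(T-1)L_U(d+\delta)}{1-\gamma^T}+\varepsilon_k .
\]
\item[(ii)] The two-phase variant satisfies $\Reg(\nu_{n,m})\le2\gamma^{m+1}L_U\delta h+\gamma^{n+m}r_{\max}h$.
\item[(iii)] With $n=(k+1)(T-1)$ and $m=k+1$, both regrets are at most $(1-\gamma^T)\mathcal B$.
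\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:pess}.\end{proof}

Parts (i) and (ii) involve neither $L_r$ nor $L_f$, and part (ii) does not involve $d$. With $m=0$ the two-phase variant never consults $f_{\mathcal X}$, and its bound tends to $2\gamma L_U\delta h$. No deterministic method with the same information can guarantee less.

\begin{proposition}\label{prop:minimax}
For all $\gamma\in(0,1)$ and $\delta,L_U,\eta>0$, there is a family of fast-slow MDPs with parameters $\gamma,\delta,L_U$, differing only in $f_{\mathcal X}$, with the following property. Every deterministic policy, even a history-dependent one, has regret at least $2\gamma L_U\delta h-\eta$ in some member of the family.
\end{proposition}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

\section{Interpreting the Regret Analysis}

In this section we let $k\to\infty$ and write $\asymp$ for equality up to constant factors.

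\subsection{Comparison with the Existing Bound}

For $T\le h$ we have $\mathcal B\ge L_Udh^2/(2T)$, whereas $\Psi\le L_Udh(T+3)/2$. For fixed $T$, Theorem~\ref{thm:sharp} therefore gains a factor of order $h$, whatever $L_r$ and $L_f$ are.

For longer blocks the comparison can reverse. If $L_f=1$, $L_r=L_U$, $T=h$ and $\alpha=h^{-1/2}$, then $\Psi\asymp L_Udh^2$ and $\mathcal B=O(L_Udh^{3/2})$. So the earlier bound also fails within the range $T\le h$.

\subsection{Selecting $T$}

When $L_f=1$ and $L_U\le L_rh$, the worst-case regret for $T\le h$ is of order
\[
\Psi\asymp hd\bigl(L_U+T\min\{L_U,\,L_r,\,L_r\alpha\sqrt T\}\bigr).
\]
Take $L_r=L_U$. Lengthening the block costs only a constant factor until $T\asymp\alpha^{-2/3}$. The regret then grows like $T^{3/2}$ until $T\asymp\alpha^{-2}$, and linearly after that.

When $L_f>1$ is fixed and $L_r=L_U$, the sequence $\theta_i$ grows geometrically from order $\delta$ until it reaches $d$. With constants depending on $L_f$,
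\[
\Psi\asymp L_Udh\Bigl(1+\frac{(T-T_*)_+^2}{T}\Bigr),\qquad T_*=\frac{\log(1/\alpha)}{\log L_f}.
\]
Thus the safe block length is polynomial in $1/\alpha$ for nonexpansive dynamics and logarithmic for expanding dynamics.

\subsection{The Benefit of Pessimism}

Since $T\gamma^T\le h_T$, the regret of P-FSVI is at most $6L_Udh$ for every $T$. The sum in $\Psi$ has disappeared. As $T\to\infty$, we have $\Phi\to\gamma^2L_U\delta h^2$, while the bound for P-FSVI tends to $2\gamma^2L_U\delta h$. In this limit pessimism reduces the worst-case regret by a factor of order $h$.

\section{Conclusion}

We have replaced the regret bound for FSVI by bounds with matching lower bounds, and shown that a pessimistic backup removes the loss from repeated adaptation at no increase in the order of cost. When all three Lipschitz constants are prescribed and $T>h$, $L_f<1$ or $L_U>L_rh$, Theorem~\ref{thm:general} still applies, but we do not claim that it is sharp.

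\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In all our constructions, the finitely many actions are placed so far apart that the Lipschitz inequalities hold whenever the two actions differ. It then suffices to check them for a fixed action.

\paragraph{The MDP.} Let $\mathcal X=\{\pm\frac12\}$, with the next slow state drawn uniformly and independently. The fast states are the real numbers $y=m(2\sqrt h-z)$, where $m\in\{\pm1\}$ and $z\in\{0,1,\sqrt2,\dots,\sqrt h\}$. Thus $\delta=1$ and $d=4\sqrt h$. Call a state \emph{misaligned} if $xm<0$. The action \emph{flip} sends $y$ to $-y$. The action \emph{wait} keeps $m$ and sets
\[
z'=\min\bigl\{\sqrt h,\ (z^2+\ind\{xm<0\})^{1/2}\bigr\}.
\]
Let $c=h^{3/2}/6$. The reward is $\sqrt h+c$ minus the cost $z+c\,\ind\{\text{flip}\}$.

Since $z=2\sqrt h-|y|$, we have $L_r=1$. Given the noise, the next slow state does not depend on the current state. Flipping preserves distances in $y$. Under waiting, two fast states of opposite sign do not move apart, and two of the same sign satisfy $|z'-\tilde z'|^2\le|z-\tilde z|^2+|x-\tilde x|^2$. Hence $L_f=1$, and $L_U=h$ is valid. As $T\to\infty$, we get $\mathcal B\to2\sum_{i\ge1}i\gamma^i=2h(h-1)$, uniformly in $k$.

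\paragraph{The frozen planner.} Consider a misaligned state with $z=0$ and $n\ge2h$ periods to go. The frozen problem is deterministic. Flipping at once and then waiting costs $c$.

Suppose instead that a plan first flips at step $j\ge1$, with $j=n$ if it never flips. Put $v=\min\{j/h,1\}$. For $h\le i<2h$ we have $z_i\ge\sqrt{\min\{j,h\}}\ge v\sqrt h$. Since $1/4\le\gamma^h\le1/e$,
\[
\sum_{i=h}^{2h-1}\gamma^i=h\gamma^h(1-\gamma^h)\ge\frac{3h}{16}.
\]
If $v<1$, the flip adds a cost $\gamma^jc\ge(1-v)c$. The plan therefore costs at least $\frac3{16}h^{3/2}v+(1-v)c>c$. So the planner flips at once.

\paragraph{The regret.} Start from an aligned state with $z=0$. Either action at time $0$ keeps $z=0$. By induction, at each time $1\le t\le T-2h$ we have $z_t=0$, and with probability $1/2$ the state is misaligned and FSVI flips. Its expected cost is at least $\frac c2\sum_{t=1}^{T-2h}\gamma^t$, which tends to $c(h-1)/2$. Always waiting costs at most $h^{3/2}$. Subtracting gives the claim. For $h=1000$, the lower bound exceeds $2.6\cdot10^6$ and $2h(h-1)<2\cdot10^6$.\qed

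\section{Proofs of the Upper Bounds for FSVI}

\subsection{Technical Lemmas}

Call an operator $\mathcal T$ \emph{$\beta$-discounted} if it is monotone and $\mathcal T(V+c)=\mathcal TV+\beta c$ for constants $c$, where $0\le\beta<1$. Such an operator is a $\beta$-contraction in the maximum norm.

\begin{lemma}\label{lem:comp}
Let $\mathcal T$ be $\beta$-discounted with fixed point $\bar V$. If $V\le\mathcal TV+c$, then $V\le\mathcal T^nV+c(1-\beta^n)/(1-\beta)$ and $V\le\bar V+c/(1-\beta)$. The same holds with all inequalities reversed.
\end{lemma}
\begin{proof}
Apply $\mathcal T$ repeatedly to the hypothesis, and then let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\mathcal T$ be $\gamma$-discounted, and suppose that $(\mathcal TV)(s)$ depends only on the values of $V$ within distance $R$ of $s$. Then $\|\mathcal T^nU^*-\mathcal T^n0-\gamma^nU^*\|_\infty\le\gamma^nnRL_U$.
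\end{lemma}
\begin{proof}
The number $(\mathcal T^nV)(s)$ depends only on $V$ within distance $nR$ of $s$. On that set, $U^*$ lies between the constants $U^*(s)\pm nRL_U$. Use monotonicity and $\mathcal T^nc=\mathcal T^n0+\gamma^nc$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(i) The true and frozen successors are within $\delta$ of each other, so
\[
\|\tilde HU^*-U^*\|_\infty=\|\tilde HU^*-HU^*\|_\infty\le\gamma L_U\delta .
\]
Lemma~\ref{lem:comp} gives $\|\tilde H^nU^*-U^*\|_\infty\le\gamma L_U\delta h_n$. Combine this with Lemma~\ref{lem:local} for $R=d$.

(ii) Put $n=T-1$. Then $\gamma^n\|KU^*-U^*\|_\infty\le\gamma^nnL_U(d+\delta)\le E_n$, because $n\gamma^n\le\gamma h_n$. Add (i).

(iii) Consider the frozen trajectories from two states $s,\tilde s$, driven by a common sequence of actions and noises. Let $D_i$ be the largest possible distance between them after $i$ steps. The Bellman recursion gives
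\[
|W_n(s)-W_n(\tilde s)|\le L_r\|s-\tilde s\|+\gamma|W_{n-1}(s')-W_{n-1}(\tilde s')|,
\]
where $s',\tilde s'$ are the frozen successors under some common action and noise. Apply this $j$ times and then use (i). For every $0\le j\le n$ we obtain
\begin{equation}\label{eq:couple}
|W_n(s)-W_n(\tilde s)|\le L_r\sum_{i<j}\gamma^iD_i+\gamma^j\bigl[(1-\gamma^{n-j})L_UD_j+2E_{n-j}\bigr].
\end{equation}
For $s=(x,y)$ and $\tilde s=(\tilde x,y)$, the slow coordinates stay within $\delta$ of each other. Since $f_{\mathcal Y}$ is $L_f$-Lipschitz, $D_0\le\delta$ and $D_{i+1}^2\le\delta^2+L_f^2D_i^2$. Hence $D_i\le\rho_i$, which proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

The operator $F$ is $\gamma^T$-discounted. Let $V^*$ be its fixed point. Applying $H$ to the first hypothesis gives $U^*\le FU^*+\gamma\Gamma_1$, so by Lemma~\ref{lem:comp},
\[
U^*\le V^*+\gamma\Gamma_1/(1-\gamma^T).
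\]
Since $0\le F0\le r_{\max}h_T$, the iterates $V^k$ are nondecreasing and $0\le V^*\le r_{\max}h$. Hence $V^*\le V^{k+1}+\varepsilon_k$.

The true value $\bar U$ of $(\mu^k,\bpi)$ is the fixed point of $F'V=H_{\mu^k}(G+\gamma^{T-1}KV)$. By the choice of $\mu^k$ and the second hypothesis,
\[
V^{k+1}\le F'V^k+\gamma\Gamma_2\le F'V^{k+1}+\gamma\Gamma_2 .
\]
Lemma~\ref{lem:comp} gives $V^{k+1}\le\bar U+\gamma\Gamma_2/(1-\gamma^T)$. Chain the three bounds.\qed

\subsection{Proof of Theorem~\ref{thm:general} and the Upper Bound in Theorem~\ref{thm:LU}}\label{app:general}

Along a true trajectory of $\tilde\bpi$,
\[
W_{T-t}(s_t)=r(s_t,a_t)+\gamma\,\E[W_{T-t-1}(x_t,y_{t+1})\mid s_t].
\]
Multiplying by $\gamma^{t-1}$ and telescoping gives
\begin{equation}\label{eq:tele}
W_{T-1}(s_1)-G(s_1)=\sum_{t=1}^{T-2}\gamma^t\,\E\bigl[W_{T-t-1}(x_t,y_{t+1})-W_{T-t-1}(x_{t+1},y_{t+1})\bigr].
\end{equation}
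By Proposition~\ref{prop:lower}, Lemma~\ref{lem:main} applies with $\Gamma_1=2E_{T-1}$ and $\Gamma_2=\sum_{t=1}^{T-2}\gamma^t\omega_{T-t-1}$. This proves Theorem~\ref{thm:general}.

If $\gamma\ge1/2$, then $1-\gamma^n\le\gamma h_n$, so the choice $j=0$ gives $\omega_n\le3E_n$. Also $\gamma^tE_{T-t}=L_U\sum_{i=t}^{T-1}(\gamma^{i+1}\delta+\gamma^Td)$. Summing over $t$ yields $\sum_{t=1}^{T-1}\gamma^tE_{T-t}=(1-\gamma^T)\Phi$, so the regret is at most $3\Phi+\varepsilon_k$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}\label{app:sharpup}

Here and in Appendix~\ref{app:sharplow}, write
\[
v_i=\sum_{j<i}L_f^{-2j},\qquad q_i=\min\{L_r\theta_i,L_Ud\},\qquad Q_n=\sum_{i<n}q_i,\qquad Q=\frac1T\sum_{n=1}^TQ_n .
\]
Then $\theta_0=\min\{d,\delta\sqrt{v_T}\}$ and $\Psi=h(L_Ud+Q)$. The sequences $\theta_i$ and $q_i$ are nondecreasing.

We first claim that, in the notation of \eqref{eq:couple},
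\begin{equation}\label{eq:claim}
D_i\le2\theta_0L_f^i\ \text{ for all } i<T\quad\Longrightarrow\quad|W_n(s)-W_n(\tilde s)|\le6Q_n\ \text{ for all }n<T.
\end{equation}
Once the second term in the recursion \eqref{eq:theta} is the smaller one, it remains so. Hence $\theta_i=\theta_0L_f^l+(i-l)d$ for some $l\le i$. Since also $D_{i+1}\le D_i+2d$, the hypothesis gives $D_i\le2\theta_i$.

Let $j$ be the first index below $n$ with $L_r\theta_j\ge L_Ud$, or $j=n$ if there is none. We have $\theta_j\le(j+1)d\le hd$, $1-\gamma^{n-j}\le(n-j)/h$ and $E_{n-j}\le2(n-j)L_Ud$. The right side of \eqref{eq:couple} is therefore at most $2\sum_{i<j}q_i+6(n-j)L_Ud\le6Q_n$. This proves \eqref{eq:claim}.

We apply Lemma~\ref{lem:main} with $\Gamma_1=2E_{T-1}\le4TL_Ud$, and find $\Gamma_2$ in two cases.

\emph{Case 1: $\theta_0=\delta\sqrt{v_T}$.} Each pair of states in \eqref{eq:tele} has $D_i\le\rho_i=\delta L_f^i\sqrt{v_{i+1}}\le\theta_0L_f^i$ for $i<T$. By \eqref{eq:claim}, we can take $\Gamma_2=6TQ$.

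\emph{Case 2: $\theta_0=d$.} Fix $s=(x,y)$, let $a=\tilde\pi_t(s)$, and let $a^*$ satisfy $\Delta(s,a^*)=0$. Under common noise, their frozen successors share $x$ and lie within $2d$ of each other. For this pair $D_i\le2dL_f^i$. Since $a$ is greedy in the frozen problem, \eqref{eq:claim} gives
\[
r(s,a^*)-r(s,a)\le6Q_{T-t-1}.
\]
Their true successors lie within $2\sqrt2\,d<3d$ of each other, so $\Delta(s,a)\le6Q_{T-t-1}+3L_Ud$. Telescoping the definition of $\Delta$ gives
\[
G(s_1)=U^*(s_1)-\gamma^{T-1}(KU^*)(s_1)-\E\sum_{t=1}^{T-1}\gamma^{t-1}\Delta(s_t,a_t).
\]
By Proposition~\ref{prop:lower}(ii), we can take $\Gamma_2=7TL_Ud+6TQ$.

In both cases $\Gamma_1+\Gamma_2\le11T\Psi/h$. Finally, $1-\gamma^T\ge1-e^{-T/h}\ge(1-1/e)T/h$, and $11/(1-1/e)<18$.\qed

\section{Proofs of the Lower Bounds for FSVI}

\subsection{A Common Construction}\label{app:template}

Both MDPs are deterministic. Fix integers $I$ and $N$ with $\gamma^{IT}\le1/25$ and $N\ge IT+h$. We count only the regret incurred in the first $I$ blocks.

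\paragraph{States and actions.} The slow state contains a sign $b\in\{\pm1\}$. The fast state consists of a \emph{capital} $p\in\{0,\dots,N\}$, a \emph{setting} $m\in[-1,1]$, a \emph{damage} $z\ge0$ and a \emph{clock} $\tau\in\{0,\dots,T-1\}$. A state is \emph{misaligned} if $bm<0$, and \emph{aligned} otherwise.

An action is a triple $(\iota,\sigma,\xi)\in\{0,1\}\times\{0,\pm1\}\times\{\pm1\}$. It \emph{invests} if $\iota=1$ and \emph{adapts} if $\sigma\ne0$. The transitions satisfy
\[
b'=\xi,\qquad p'=\min\{p+\iota,N\},\qquad\tau'=\tau+1\bmod T,\qquad m'=\sigma\ \text{ if }\sigma\ne0 .
\]
In both MDPs, $(m',z')$ depends only on $(b,m,z,\sigma)$. Moreover, $z=0$ implies $z'=0$ unless the state is misaligned and $\sigma=0$. The initial state has $b=m=1$ and all other coordinates zero.

\paragraph{Rewards.} We will choose a function $u$ of capital, nonnegative penalties $P(z,\tau)$ and $c_\tau$, a small $\eta>0$, and an integer $1\le t_0\le T-1$. Let $\xi^*=-\sgn m'$ if $1\le\tau<t_0$, and $\xi^*=\sgn m'$ otherwise, where $\sgn0=1$. Set
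\begin{align*}
\Delta(s,a)&=(1-\iota)P(z,\tau)+c_\tau\ind\{\sigma\ne0\}+\eta\ind\{\xi\ne\xi^*\},\\
r(s,a)&=r_0+u(s)-\gamma u(f(s,a))-\Delta(s,a),
\end{align*}
where the constant $r_0$ makes $r$ nonnegative. Since $\min_a\Delta(s,a)=0$, the Bellman equation gives $U^*=u+r_0h$, and $\Delta$ is indeed the gap.

\paragraph{The frozen planner.} In each MDP we will verify the following property, for numbers $g_\tau$ satisfying $g_\tau>\max_zP(z,\tau)$ when $1\le\tau<T$. From any state reachable in the first $I$ blocks with clock $t\ge1$, the frozen reward of an action sequence is a constant minus
\begin{equation}\label{eq:plan}
\sum_{\tau=t}^{T-1}\gamma^{\tau-t}\bigl(\iota_\tau g_\tau+\Delta(s_\tau,a_\tau)\bigr).
\end{equation}
In the frozen problem, $\iota$ and $\xi$ have no effect on $(b,m,z)$. Hence every optimal plan has $\iota\equiv0$ and $\xi\equiv\xi^*$, and its choices of $\sigma$ minimize
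\begin{equation}\label{eq:plan2}
\sum_{\tau=t}^{T-1}\gamma^{\tau-t}\bigl(P(z_\tau,\tau)+c_\tau\ind\{\sigma_\tau\ne0\}\bigr).
\end{equation}

\paragraph{The true trajectory.} Suppose that the planner adapts at each misaligned state it meets with $z=0$ and $1\le\tau\le t_0$, and that $m$ stays nonzero. Consider a block that starts aligned with $z=0$. Whatever $\mu$ does, $z=0$ at clock $1$. The rule $\xi^*$ makes the state misaligned at clocks $2,\dots,t_0$, and aligned from then until the start of the next block, inclusive. So $z$ stays zero and the argument repeats. In each of the first $I$ blocks, the sum of the gaps, discounted to the start of the block, is therefore at least
\begin{equation}\label{eq:block}
\sum_{t=1}^{T-1}\gamma^tP(0,t)+\sum_{t=2}^{t_0}\gamma^tc_t .
\end{equation}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:LU}}\label{app:LU}

Add a slow capital $\bar p\in\{0,\dots,N\}$ with $\bar p'=\min\{\bar p+\iota,N\}$. Let $m\in\{\pm1\}$ and $z\in\{0,1\}$. If $\sigma=0$, then $m'=m$. Set $z'=1$ exactly when $z=1$, or when the state is misaligned and $\sigma=0$.

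Embed the slow state as $(b\delta/4,\bar p\delta/2)$. Embed $p$ as $pd/2$, and embed $(m,z,\tau)$ injectively, in further coordinates, in a set of diameter $d/2$. The step bounds hold, and finite constants $L_r,L_f$ exist because the MDP is finite. Take $t_0=\max\{T-2,1\}$, any $\eta>0$, and
\[
u=\frac{L_U}4(\bar p\delta+pd),\quad g_\tau=\frac{L_U}4(\gamma\delta+\gamma^{T-\tau}d),\quad P(z,\tau)=\frac{1+z}3g_\tau,\quad c_\tau=\frac16\sum_{t=\tau+1}^{T-1}\gamma^{t-\tau}g_t .
\]
The function $u$ is $L_U$-Lipschitz.

At the true successor, $u$ exceeds its value at the frozen successor by $\iota L_U\delta/4$. The remaining $u$-terms telescope along a frozen plan to $u(s_t)-\gamma^{T-t}u(s_T)$, and each investment raises $u(s_T)$ by $L_Ud/4$. This gives \eqref{eq:plan}.

Consider a misaligned state with $z=0$ and clock $1\le t\le T-2$. Choosing $\sigma=b$ once adds $c_t$ to the unavoidable part of \eqref{eq:plan2}. Choosing $\sigma=0$ causes permanent damage and adds at least $2c_t>c_t$. So the planner adapts, and \eqref{eq:block} holds for $T\ge3$. It also holds for $T=2$, since its second sum is empty and $P(z,t)\ge P(0,t)$.

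The value of \eqref{eq:block} is
\[
\sum_{t=1}^{T-1}\frac{2+(t-2)_+}{6}\gamma^tg_t\ \ge\ \frac16\sum_{t=1}^{T-1}t\gamma^tg_t=\frac{(1-\gamma^T)\Phi}{24}.
\]
Summing over $I$ blocks gives regret at least $(1-\gamma^{IT})\Phi/24\ge\Phi/25$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}\label{app:sharplow}

Now the damage must build up gradually, so that the Lipschitz constants are the prescribed ones. Put $\ell=d/4$. Since $2\le T\le h$,
\begin{equation}\label{eq:disc}
\gamma^t>\gamma^T\ge\frac14\quad(t<T),\qquad\sum_{i<I}\gamma^{iT}\ge\frac h{2T}.
\end{equation}

\paragraph{Step 1: capital.} Embed $p$ as $p\ell$. Let $\phi_p=\min\{1,(N-p)/h\}$ and
\[
u(p)=\frac{L_U\ell}4\sum_{j<p}\phi_j,\qquad P(z,\tau)=\frac{L_Ud}{128}+\min\Bigl\{\frac{L_rz}4,\frac{L_Ud}{128}\Bigr\}.
\]
The function $u$ is $L_U$-Lipschitz. We have
\[
u(p)-\gamma u(p')=u(p)/h-\iota\gamma L_U\ell\phi_p/4 .
\]
Between consecutive values of $p$, this changes by at most $L_U\ell/(2h)\le L_r\ell/2$. So the $u$-terms of the reward are $(L_r/2)$-Lipschitz.

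Because $\phi_p=1$ for $p\le IT$, telescoping gives \eqref{eq:plan} with $g_\tau=\gamma^{T-\tau}L_Ud/16$. For $\tau\ge1$ we have $g_\tau>L_Ud/64\ge P(z,\tau)$, as required.

Consider first the MDP with a single slow state that retains only $p$ and $\iota$, with $\Delta=(1-\iota)L_Ud/128$. It satisfies the assumptions, and its planner never invests in the first $I$ blocks. By \eqref{eq:disc}, its regret is at least
\[
\frac h{2T}\cdot\frac{T-1}4\cdot\frac{L_Ud}{128}\ge\frac{hL_Ud}{2048}.
\]
This proves the theorem if $Q\le12L_Ud$. From now on assume $Q>12L_Ud$. In particular $\theta_0>0$.

\paragraph{Step 2: the price of adapting.} Let $e_i=(i/T)q_i$ and $C_n=\sum_{0\le i<n}e_i$, so that $C_n=0$ for $n\le1$. Chebyshev's sum inequality with weights $T-i$, applied to the nondecreasing sequences $i/T$ and $q_i$, gives
\[
\sum_{n=1}^TC_n=\sum_{i<T}(T-i)\frac iTq_i\ \ge\ \frac{T-1}{3T}\sum_{i<T}(T-i)q_i\ \ge\ \frac{TQ}6 .
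\]

The ratio $\theta_{i+1}/\theta_i=\min\{L_f,1+d/\theta_i\}$ is nonincreasing. Hence $\theta_i$, $q_i$ and $e_i$ are log-concave sequences. It follows that $C_n/e_n=\sum_{l=1}^ne_{n-l}/e_n$ is nondecreasing in $n\ge1$, and therefore so is $C_n/C_{n+1}$.

Let $J$ be the least positive integer with $C_{T-J}\le C_T/2$; note that $J\le T-1$. By the monotonicity of the ratios, $C_{n-J}\le C_n/2$ for all $n\le T$. Thus $\sum_{n\le T}C_n\le2JC_T$, and
\begin{equation}\label{eq:J}
JC_T\ge TQ/12 .
\end{equation}
Since $C_T\le TL_Ud/2$ and $Q>12L_Ud$, this forces $J\ge3$. Choose
\[
t_0=J-1,\qquad c_\tau\equiv c=C_{T-t_0}/1024 .
\]
The minimality of $J$ gives $c>C_T/2048$.

\paragraph{Step 3: setting and damage.} Let $\beta=1/(8T)$, $\lambda=1-\beta$ and $\kappa=L_f\theta_0/(20\sqrt{v_T})$. If $\sigma=0$, put
\[
m'=\sgn(m)\,(\lambda|m|-\beta)_+,\qquad\chi=\min\{1,2(-bm)_+\}.
\]
If $\sigma\ne0$, put $m'=\sigma$ and $\chi=0$. In both cases,
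\begin{equation}\label{eq:z}
z'=\min\bigl\{(L_f^2z^2+\kappa^2\chi^2)^{1/2},\ z+\ell,\ \theta_T\bigr\}.
\end{equation}

Let $m$ range over the values generated from $\pm1$. There are finitely many, so $\chi$ also takes finitely many values. Let $z$ range over the values generated from $0$ by \eqref{eq:z}, using any of these values of $\chi$. The positive values of $z$ are bounded away from zero. So each map in \eqref{eq:z} either fixes $z$, sends it to $\theta_T$, or increases it by at least a fixed positive amount. Hence $z$ also takes finitely many values. The state space is the product of the coordinate ranges.

Embed $b$ as $b\delta/2$, $m$ as $m\ell$, $z$ as itself, and $\tau$ as a vertex of a regular simplex with side $\ell$. The slow step is at most $\delta$. The fast step is at most $\sqrt{1+4+1+1}\,\ell<d$. Choose $\eta$ so small that its term in $r$ is $(L_r/4)$-Lipschitz on this finite space. Since $P$ is $(L_r/4)$-Lipschitz, Step~1 shows that $r$ is $L_r$-Lipschitz.

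To check $f$, note that
\[
(1-\lambda^2/L_f^2)\,v_T\ \ge\ 1-(\lambda/L_f)^{2T}\ \ge\ 1-e^{-1/4}\ \ge\ 1/5 .
\]
Together with $\theta_0=\min\{d,\delta\sqrt{v_T}\}$, this gives
\begin{equation}\label{eq:kappa}
\kappa\le L_f\delta,\qquad4\kappa^2\le\frac{L_f^2d^2}{100\,v_T}\le(L_f^2-\lambda^2)\ell^2 .
\end{equation}
Fix an action and two states. The next sign is the same for both, and the maps of $p$ and $\tau$ are nonexpansive. The other coordinates satisfy
\[
\ell^2|m'-\tilde m'|^2+|z'-\tilde z'|^2\le\lambda^2\ell^2|m-\tilde m|^2+L_f^2|z-\tilde z|^2+\kappa^2|\chi-\tilde\chi|^2 .
\]
If $b=\tilde b$, then $|\chi-\tilde\chi|\le2|m-\tilde m|$, and the second part of \eqref{eq:kappa} applies. If $b\ne\tilde b$, then $\kappa^2|\chi-\tilde\chi|^2\le L_f^2\delta^2$, and the slow states are at distance $\delta$. In both cases the distance grows by a factor of at most $L_f$.

\paragraph{Step 4: delay causes damage.} Each step without adaptation lowers $|m|$ by at most $1/(4T)$. Call a setting \emph{fresh} if it arises from $\pm1$ by at most $T$ such steps. A fresh setting keeps $|m|\ge1/2$ for $T$ further steps.

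Consider a frozen plan of length $n<T$ from a misaligned state with $z=0$ and a fresh setting. Number its steps from $0$. Suppose it first adapts at step $j\ge1$, with $j=n$ if it never adapts. Then $\chi=1$ at all steps $i<j$. We claim that
\begin{equation}\label{eq:growth}
z_i\ge\zeta_i\theta_i\quad(0\le i\le n),\qquad\text{where }\zeta_i=\frac1{20}\bigl(v_{\min\{i,j\}}/v_T\bigr)^{1/2}.
\end{equation}

This holds for $i=0$. For the induction step, note that $\zeta_i\le1/20$, $\theta_i\le L_f^i\theta_0$, and
\[
\zeta_{i+1}^2-\zeta_i^2=\frac{L_f^{-2i}}{400\,v_T}\ind\{i<j\}.
\]
Hence
\begin{align*}
(\zeta_{i+1}\theta_{i+1})^2&\le L_f^2(\zeta_i\theta_i)^2+\kappa^2\ind\{i<j\},\\
\zeta_{i+1}\theta_{i+1}-\zeta_i\theta_i&\le\zeta_{i+1}d+(\zeta_{i+1}^2-\zeta_i^2)^{1/2}\theta_i\le\frac d{20}+\frac{\theta_0}{20}\le\ell .
\end{align*}
Also $\zeta_{i+1}\theta_{i+1}\le\theta_T$. So each of the three terms in \eqref{eq:z} is at least $\zeta_{i+1}\theta_{i+1}$, which proves \eqref{eq:growth}.

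The summands of $v_T$ are nonincreasing, so $v_l/v_T\ge l/T$ for $l\le T$. Since $\min\{i,j\}\ge ij/n$, and $\sqrt a\ge a$ on $[0,1]$, we get $z_i\ge\frac jn\cdot\frac iT\cdot\frac{\theta_i}{20}$. Consequently
\begin{equation}\label{eq:pen}
\min\Bigl\{\frac{L_rz_i}4,\frac{L_Ud}{128}\Bigr\}\ge\frac jn\cdot\frac{e_i}{128}.
\end{equation}

\paragraph{Step 5: the planner adapts at once.} Let the state in Step~4 have clock $1\le t\le t_0$. Then $n=T-t$ satisfies $C_n\ge1024c$. Ignore the constant part of $P$ in \eqref{eq:plan2}. Choosing $\sigma=b$ at once and never adapting again costs exactly $c$.

If $j<n$, a plan that delays until step $j$ pays $\gamma^jc\ge(1-j/n)c$ to adapt, because $n\le h$. By \eqref{eq:disc} and \eqref{eq:pen}, for every $1\le j\le n$ its total cost is at least
\[
\frac jn\cdot\frac{C_n}{512}+\Bigl(1-\frac jn\Bigr)c\ \ge\ \Bigl(1+\frac jn\Bigr)c\ >\ c .
\]
So every optimal plan adapts at once.

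Along the true trajectory the setting starts at $1$. As long as it is fresh, the argument of Appendix~\ref{app:template} applies. Since $t_0\ge2$, the setting is then reset at clock $2$ of each block, which keeps it fresh. By induction, \eqref{eq:block} holds in each of the first $I$ blocks.

By \eqref{eq:J} and $J\ge3$,
\[
(t_0-1)c=(J-2)c\ \ge\ \frac J3\cdot\frac{C_T}{2048}\ \ge\ \frac{TQ}{73728}.
\]
Combining \eqref{eq:block} and \eqref{eq:disc},
\[
\Reg(\mu,\tilde\bpi)\ge\frac h{8T}\Bigl(\frac{(T-1)L_Ud}{128}+\frac{TQ}{73728}\Bigr)\ge h\Bigl(\frac{L_Ud}{2048}+\frac Q{589824}\Bigr)\ge10^{-6}\Psi .
\]
This completes the proof.\qed

\section{Proofs for Pessimistic Freezing}

\subsection{Proof of Theorem~\ref{thm:pess}}\label{app:pess}

Let $(x',y')$ be a true successor of $(x,y)$. The minimum defining $(MV)(x,y')$ includes $x'$, and every slow state in that minimum lies within $2\delta$ of $x'$. Hence, for every $V$ and every decision rule $\nu$,
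\[
\hat H_\nu V\le H_\nu V,\qquad U^*=HU^*\le\hat HU^*+2\gamma L_U\delta .
\]
The operator $\hat H$ is $\gamma$-discounted, so Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:hatn}
U^*\le\hat H^nU^*+2\gamma L_U\delta h_n .
\end{equation}

(i) We have
\[
0\le\hat W_{T-1}=\hat H_{\hat\pi_1}\cdots\hat H_{\hat\pi_{T-1}}0\le H_{\hat\pi_1}\cdots H_{\hat\pi_{T-1}}0=G\le r_{\max}h_{T-1},
\]
so $\Gamma_2=0$ in Lemma~\ref{lem:main}. Put $n=T-1$. Combine \eqref{eq:hatn}, Lemma~\ref{lem:local} with $R=d+\delta$, and the inequality $U^*\le KU^*+nL_U(d+\delta)$. They show that we can take
\[
\Gamma_1=2\gamma L_U\delta h_n+2\gamma^nnL_U(d+\delta).
\]
Since $h_n\le(1-\gamma^T)h$, Lemma~\ref{lem:main} gives (i).

(ii) Let $U_0=0,U_1,\dots,U_{n+m}$ be the iterates. They are nondecreasing, because $U_1\ge0$, both operators are monotone, and $HU_n\ge\hat HU_n\ge U_n$ at the change of phase. For $\nu=\nu_{n,m}$ it follows that
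\[
U_{n+m}\le H_\nu U_{n+m-1}\le H_\nu U_{n+m}.
\]
By Lemma~\ref{lem:comp}, the value of $\nu$ is at least $U_{n+m}$. By \eqref{eq:hatn} and $U^*\le r_{\max}h$,
\[
U^*\le U_n+\gamma^nr_{\max}h+2\gamma L_U\delta h .
\]
Applying $H^m$ to both sides gives (ii).

(iii) Since $\mathcal B$ is nondecreasing in $L_U$, we may assume that $L_U$ is the least Lipschitz constant of $U^*$. The identity $U^*=H^lU^*$ then implies, for every $l\ge0$,
\[
L_U\le\Lambda_l:=L_r\sum_{j<l}(\gamma L_f)^j+(\gamma L_f)^lL_U .
\]
Rearranging the sums in $\epsilon_r$ gives
\[
\epsilon_r=\delta\sum_{l=0}^{T-2}\gamma^{T-1-l}\Lambda_l+\gamma^TL_U(\delta+2d)(T-1)\ \ge\ L_U\delta\sum_{i=1}^T\gamma^i=\gamma L_U\delta h(1-\gamma^T).
\]
Therefore
\[
(1-\gamma^T)\mathcal B\ \ge\ 2\gamma L_U\delta h+\frac{4\gamma^T(T-1)L_U(d+\delta)}{1-\gamma^T}+2\varepsilon_k .
\]
This is at least the bound in (i). It is also at least the bound in (ii), since $n+m=(k+1)T$.\qed

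\subsection{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}

Take a single fast state, $\mathcal X=\{-N\delta,(1-N)\delta,\dots,N\delta\}$, two actions, and $r(x,a)=(1-\gamma)L_U(x+N\delta)$. At each $x$, one action moves up by $\delta$ and the other moves down by $\delta$, with clipping at the endpoints. The family consists of all assignments, state by state, of the two moves to the two actions.

In every member it is optimal to always move up. That map is nonexpansive, so $U^*$ is $L_U$-Lipschitz.

Fix a deterministic policy and start at $0$. Assign the moves successively so that its first $N$ actions all move down. This is consistent, because no state is visited twice. The regret in the resulting MDP is at least
\[
\sum_{t=0}^N\gamma^t(1-\gamma)L_U\cdot2t\delta ,
\]
which tends to $2\gamma L_U\delta h$ as $N\to\infty$.\qed

\end{document}
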